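# The Success and Failure of Learning at the Bottom of a Tensor-network Barren Plateau

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix product states (MPS) serve both as variational quantum states and as machine learning models. In the unitary embedding of a periodic MPS, the global overlap loss is known to have a barren plateau. Here, we ask what the model would learn if the plateau were crossed. For long random or injective targets of bond dimension $r$, we prove that the minimal loss is quantized: it tends to $1-\lfloor D/r\rfloor^2$, where $D$ is the bond dimension of the model. Approaching this minimum guarantees recovery of the target if and only if $r$ divides $D$, and we find the exact worst-case fidelity otherwise. For the cluster state, every global minimizer has fidelity one at $D=2$ and $D=4$, but fidelity close to $1/2$ at $D=3$. In the opposite limit of large bond dimension, it is undecidable whether the minimizers have fidelity close to one or close to zero, even for three qudits of fixed dimension.

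---

Tensor networks were developed to describe quantum many-body states and are now also used as trainable models [1]. A loss function for such a model has two jobs. It should guide an optimizer toward its minimum, and its minimum should solve the learning task. The theory of barren plateaus concerns the first job. Liu, Yu, Duan and Deng [2] studied periodic MPS whose tensors are blocks of unitary matrices, and showed that gradients vanish exponentially for a global overlap loss but not for local losses. Their global loss omits the norm of the MPS, which concentrates around one for random parameters [3].

Later works extended the gradient estimates to other architectures [4–6] and found the output statistics of the same ensemble [7]. Beyond initialization, there are results on benign landscapes for open chains and trees [8,9], on spurious minima and unattained optima for rings [10,11], and on efficient learning of open-boundary MPS [12]. These results do not locate the minimum of the loss in Ref. [2]. A minimizer is far from random, and it can lower the loss by increasing its norm as well as by improving its direction.

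In this paper, we ask whether minimizing the global loss learns the target. For long chains, we prove that the answer depends on the remainder of one bond dimension modulo the other, and we classify all minimizers for a solvable family. For large bond dimension, we prove that the question is undecidable. The earlier undecidable problems for tensor networks that we know of [13–16] range over networks of unbounded size. Here both the number of sites and the physical dimension are fixed.

*Notations and framework.*— A family of square matrices $(A_j)$ is *isometric* if $\sum_jA_j^\dagger A_j=1$. The unitary embedded MPS with $n$ sites, physical dimension $d$ and bond dimension $D$ are the vectors

$$|\psi\rangle=\sum_{j_1,\dots,j_n}\mathrm{Tr}\big[A^{(1)}_{j_1}\cdots A^{(n)}_{j_n}\big]\,|j_1,\dots,j_n\rangle, \tag{1}$$

where $A^{(t)}_j=\langle j|U^{(t)}|0\rangle$ with $U^{(t)}\in U(Dd)$. Equivalently, each site carries an arbitrary isometric family of $D\times D$ matrices. For a normalized target $\phi$, the global loss of Ref. [2] and the fidelity of the learned state are

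$$\mathcal L_g=1-|\langle\phi|\psi\rangle|^2,\qquad F=\frac{|\langle\phi|\psi\rangle|^2}{\langle\psi|\psi\rangle}. \tag{2}$$

The loss is directly measurable. Suppose the bond register starts maximally entangled with a reference and passes through the unitaries. Then $(1-\mathcal L_g)/D^2$ is the probability of finding both $\phi$ and the original entangled pair.

Let $N_D(\phi)=\max_\psi|\langle\phi|\psi\rangle|$, so that $\min\mathcal L_g=1-N_D^2$. The Cauchy–Schwarz inequality gives $\|\psi\|\le D$, and direct sums of tensors give $N_{D+D'}\ge N_D+N_{D'}$. Hence the limit

$$\nu(\phi)=\lim_{D\to\infty}N_D/D=\sup_D N_D/D \tag{3}$$

exists. It sets the depth of the landscape at large $D$.

*The divisibility law for long chains.*— An isometric family of $r\times r$ matrices is *injective* if it spans all $r\times r$ matrices. Fix a length $\ell$ and a compact set of injective families of size $d^\ell$. A *window* is a stretch of $2\ell$ sites such that the matrix products on each half form a family in this set. Let $\phi_n$ be normalized states of the form (1) with bond dimension $r$. We call the sequence *locally injective* if the number of disjoint windows tends to infinity with $n$. This holds for every translation-invariant MPS that is injective after blocking, and almost surely for independent Haar-random unitaries.

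**Theorem 1.** *Let $\phi_n$ be a locally injective sequence of bond dimension $r$, and fix $D=kr+s$ with $0\le s<r$. Then*

$$\lim_{n\to\infty}\min\mathcal L_g=1-k^2. \tag{4}$$

*If $k\ge1$, every sequence $\psi_n$ with $\mathcal L_g(\psi_n)-\min\mathcal L_g\to0$ obeys*

$$\liminf_{n\to\infty}F\ge\frac{k^2}{k^2+s^2}, \tag{5}$$

*and some such sequence attains this bound.*

*Proof outline.* The overlap is the trace of a product of transfer maps, each of which contracts the trace norm. On some window the product loses almost no further norm. Each direction that survives there occupies $r$ bond dimensions, so the limiting product has rank at most $k$. If its trace equals $k$, the model contains $k$ orthogonal copies of the target, and the remaining dimensions contribute a vector of norm at most $s$. Section II of the Supplementary Material gives the full proof.

Thus a loss approaching its minimum certifies learning exactly when $r$ divides $D$. Enlarging a sufficient model can remove this guarantee. At $D=2r-1$, an asymptotically optimal state can have fidelity as low as $1/[1+(r-1)^2]$.

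*The exact minimizers for solvable targets.*— One might hope that exact minimizers avoid the bad states allowed by Theorem 1. Consider the ring of maximally entangled pairs, with $r\ge2$ and $d=r^2$:

$$|\phi\rangle=r^{-n/2}\sum_{a_1,\dots,a_n=1}^r|a_1a_2\rangle|a_2a_3\rangle\cdots|a_na_1\rangle. \tag{6}$$

**Theorem 2.** *Let $n\ge3$, $D=kr+s$ with $0\le s<r$, and $x=(s/r)^{n/2}$. For the target (6), $N_D=k+x$. Every global minimizer has $F=1$ if $s=0$, and otherwise*

$$F=\frac{(k+x)^2}{k^2+2kx+1}. \tag{7}$$

*The same statements hold with $r=2$ for the cluster state on a ring of $2n$ qubits.*

*Proof outline.* The overlap is the trace of a product of $n$ contractions, each with squared Frobenius norm $D/r$. Hölder's inequality gives the optimum. Its equality case forces $\psi=k\phi+\chi$ up to a phase, where $\chi$ is a normalized ring of pairs of Schmidt rank $s$ when $s>0$. See Section III.

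For the cluster state at $D=3$, Eq. (7) gives $F=(1+2^{-n/2})/2$. The minimizer gives up almost half of the fidelity for an exponentially small gain in the loss.

*The undecidability of learning at large bond dimension.*— The bound (5) tends to one as $D$ grows, which suggests making the model very large. We now take this limit at fixed system size.

**Theorem 3.** *For every $\epsilon>0$ there is a physical dimension $d$ such that the following holds for every $n\ge3$. An algorithm maps each Turing machine $M$ to a rational $\delta>0$ and a target $\phi_M\in(\mathbb C^d)^{\otimes n}$, specified by a rational vector up to normalization. Every MPS with $|\langle\phi_M|\psi\rangle|\ge(1-\delta)N_D$ satisfies:*

1. *$F\ge1-\epsilon$, if $M$ halts and $D$ is sufficiently large;*
2. *$F\le\epsilon$ for every $D$, if $M$ does not halt.*

*Moreover, no algorithm computes $\nu(\phi)$ to prescribed accuracy for all rationally specified targets in this fixed space.*

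*Proof outline.* We take a maximally entangled pair on the first two sites and add a small perturbation involving the third. At leading order, minimization makes the second tensor the adjoint of the first. At the next order, it enforces quadratic matrix equations of our choice. We choose a fixed number of equations that always have a scalar solution. By $\mathrm{MIP}^*=\mathrm{RE}$ [17], they have a solution of lower loss exactly when $M$ halts. The scalar solution gives nearly a product state, whereas the better solution gives nearly the target. See Section IV.

Each $N_D$ is computable to any accuracy. Therefore the convergence in Eq. (3) has no computable rate that is uniform over targets, even on one fixed Hilbert space. The closest earlier result at fixed size is due to Fu, Miller and Slofstra [18], who proved that exact membership in a fixed set of quantum correlations is undecidable.

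*Discussion and conclusion.*— These theorems concern the unnormalized loss (2), for which the barren plateau was proved in Ref. [2]. If one minimizes $1-F$ instead, as in the numerics of that work, every representable target is recovered at the minimum. The two losses nearly agree at random initialization, but they define different learning problems. We have made no claim about which minima a given optimizer reaches. The dimension in Theorem 3 is large, and the tolerance $\delta$ depends on the machine. Whether that theorem holds for qubit chains remains open.

In summary, the minimum of the global loss on long injective chains is quantized, and approaching it guarantees learning precisely under a divisibility condition. At fixed size and unbounded bond dimension, no algorithm separates almost perfect learning from almost complete failure.

---

# Supplementary Material

## I. Details of proof techniques

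### A. Mixed transfer maps

Let $(A_j)$ and $(W_j)$ be isometric families of $D\times D$ and $r\times r$ matrices. Their mixed transfer map acts on $D\times r$ matrices by

$$\mathcal M(X)=\sum_jA_jXW_j^\dagger .$$

Its trace as a linear map is $\sum_j\mathrm{Tr}A_j\,\overline{\mathrm{Tr}W_j}$. The first lemma adapts a standard argument for translation-invariant MPS [19]. We write $\|\cdot\|_1$ for the trace norm.

**Lemma 1.** *We have $\|\mathcal MX\|_1\le\|X\|_1$. Suppose that $(W_j)$ is injective and equality holds for some $X\ne0$. Then $\mathcal MX$ has rank $r$. If $X$ also has rank $r$, the polar isometries $J$ of $X$ and $J'$ of $\mathcal MX$ obey $A_jJ=J'W_j$ for all $j$.*

*Proof.* Take a singular value decomposition $X=\sum_ap_a|u_a\rangle\langle v_a|$ with $p_a>0$. Let $J'$ be the polar partial isometry of $\mathcal MX$. By Cauchy–Schwarz,

$$\|\mathcal MX\|_1=\sum_ap_a\sum_j\langle J'W_jv_a,\,A_ju_a\rangle\le\sum_ap_a .$$

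Equality forces $A_ju_a=J'W_jv_a$ and $\|J'W_jv_a\|=\|W_jv_a\|$ for all $a,j$. The vectors $W_jv_a$ span $\mathbb C^r$, so $J'$ is an isometry. If $X$ has rank $r$, the $v_a$ form a basis and $u_a=Jv_a$. ∎

**Lemma 2.** *Let $\mathcal M,\mathcal M'$ be mixed transfer maps whose $r\times r$ families are injective. If $\mathcal M'\mathcal M$ preserves the trace norm on a linear space $\mathcal R$, then $\dim\mathcal R\le\lfloor D/r\rfloor$.*

*Proof.* Let $(A_j),(W_j)$ be the families of $\mathcal M'$, and define the linear space

$$\mathcal I=\{J:\ \text{there is }J'\text{ with }A_jJ=J'W_j\text{ for all }j\}.$$

By Lemma 1, every nonzero $X\in\mathcal M\mathcal R$ has rank $r$, and its polar isometry $J$ lies in $\mathcal I$. Since $\mathrm{Tr}(J^\dagger X)>0$, no such $X$ is orthogonal to $\mathcal I$. Hence $\dim\mathcal R=\dim\mathcal M\mathcal R\le\dim\mathcal I$.

The matrix $J'$ is determined linearly by $J$, because the $W_j$ span all matrices. This map is one-to-one, because $J=\sum_jA_j^\dagger J'W_j$. Let $(J_a)$ be a basis of $\mathcal I$, and suppose $\sum_aJ_av_a=0$ with $v_a\in\mathbb C^r$. Applying the $A_j$ and taking linear combinations gives $\sum_aJ_a'Yv_a=0$ for every matrix $Y$. Rank-one choices of $Y$ give $\sum_a\langle y|v_a\rangle J'_a=0$ for every $y$, so all $v_a$ vanish. Thus $\mathcal I\otimes\mathbb C^r$ embeds in $\mathbb C^D$. ∎

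### B. Normalized traces and nonlocal games

Let $\tau$ be the normalized matrix trace. For a matrix or a family $Y=(Y_\alpha)$, put $\|Y\|_\tau^2=\sum_\alpha\tau(Y_\alpha^\dagger Y_\alpha)$. If $\sum_iA_i^\dagger A_i\le1$, then

$$\|(A_iY_\alpha)_{i,\alpha}\|_\tau\le\|Y\|_\tau,\qquad\|(Y_\alpha A_i^\dagger)_{i,\alpha}\|_\tau\le\|Y\|_\tau, \tag{S1}$$

with equality for isometric families. A polynomial in contractions is Lipschitz in this norm, with a computable constant independent of the matrix size.

We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$.

**Fact** [17]. *An algorithm maps a Turing machine $M$ to a finite set of $m$ questions $x$, a finite set of answers $a$, and a set $\Lambda$ of tuples $(x,a,y,b)$, with these properties.*

- *If $M$ halts, there are finite-dimensional projective measurements $(P^x_a)_a$ with $P^x_aP^y_b=0$ on $\Lambda$.*
- *Otherwise, all finite-dimensional positive operator-valued measurements $(P^x_a)_a$ satisfy $\sum_\Lambda\tau(P^x_aP^y_b)\ge1/2$.*

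Here $\Lambda$ consists of the losing tuples whose questions are asked with positive probability. The first property is the existence of a perfect finite-dimensional synchronous strategy [17, Sec. 1.2], written in tracial form [20]. The second is soundness $1/2$, applied to a maximally entangled state.

## II. Proof of Theorem 1

We first check that Haar-random targets qualify when $d\ge2$. Let $\mathsf X,\mathsf Z$ be the shift and phase matrices on $\mathbb C^r$. Take $r$ sites with the family $(1,\mathsf X)/\sqrt2$, followed by $r$ sites with $(1,\mathsf Z)/\sqrt2$. Their products span all matrices. Injectivity is an open condition, so a compact neighborhood of this choice is injective and has positive Haar measure. The law of large numbers supplies the windows.

### A. The norm of the target

Let $W^{(t)}$ be the target families and $\tilde\phi_n$ the vector they define through Eq. (1). Rotate the ring so that one of the disjoint windows starts at site 1.

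The channel $X\mapsto\sum_jW_jXW_j^\dagger$ of an injective family has a positive definite Choi matrix. By compactness, there is $\kappa>0$ such that the channel of every half-window is a mixture of the completely depolarizing channel, with weight $\kappa$, and another channel. It therefore contracts traceless matrices by a factor $1-\kappa$ in trace norm.

It follows that every limit of the channel of the whole ring has the form

$$X\mapsto\mathrm{Tr}(X)\,\sigma,\qquad\sigma\ge\kappa/r . \tag{S2}$$

The lower bound holds because the window at site 1 acts last. The map (S2) has trace one, so $\|\tilde\phi_n\|\to1$.

### B. The minimal loss

Take any sequence $\psi_n$, and let $\mathcal M_t$ be the mixed transfer map at site $t$. Then

$$\langle\tilde\phi_n|\psi_n\rangle=\mathrm{Tr}(\mathcal M_1\cdots\mathcal M_n).$$

For a standard Gaussian matrix $X$, the numbers $\mathbb E\|\mathcal M_t\cdots\mathcal M_nX\|_1$ are nonnegative, uniformly bounded and monotone in $t$. Hence we can choose, for each $n$, a window across which their change tends to zero.

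Write the ring product as $\mathcal Q\,\mathcal M'\mathcal M\,\mathcal P$, where $\mathcal M',\mathcal M$ belong to the halves of this window. Every subsequence has a further subsequence along which $\mathcal Q$, $\mathcal P$ and the tensors in the window converge. In the limit, the continuous nonnegative function $\|\mathcal PX\|_1-\|\mathcal M'\mathcal M\mathcal PX\|_1$ has mean zero, so it vanishes identically. Lemma 2 gives $\operatorname{rank}\mathcal P\le k$.

Every limit $\mathcal M_\infty$ of the ring product is therefore a trace-norm contraction of rank at most $k$. Thus $|\mathrm{Tr}\,\mathcal M_\infty|\le k$, and $\limsup N_D\le k$.

For the converse, take the direct sum of $k$ copies of the target tensors and $s$ copies of the scalar tensors of $|0\rangle^{\otimes n}$. This gives

$$\psi_n=k\tilde\phi_n+s\,|0\rangle^{\otimes n}.$$

If $s>0$, then $r\ge2$, and the upper bound at $D=1$ shows that $\langle\phi_n|0\rangle^{\otimes n}\to0$. Hence $\langle\phi_n|\psi_n\rangle\to k$ and $\|\psi_n\|^2\to k^2+s^2$. This proves Eq. (4) and the attainment of (5).

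### C. The fidelity bound

Let $k\ge1$ and let $\psi_n$ be asymptotically optimal. Adjust its phase so that $\langle\phi_n|\psi_n\rangle\to k$.

For each physical string $\mathbf j$, regard the pair of ring products $(A_{\mathbf j},W_{\mathbf j})$ as a vector in $\mathbb C^{D^2+r^2}$. The sum of the outer products of these vectors is positive and has trace $D+r$. Pass to any subsequence on which it converges, and write the limit as a finite sum of outer products of pairs $(A_\alpha,W_\alpha)$. Both limiting families are isometric. All sesquilinear expressions, including transfer maps, norms and overlaps, converge to their values on these families. By (S2), the family $(W_\alpha)$ is injective.

The contraction $\mathcal M_\infty$ has rank at most $k$ and trace $k$. So its eigenvalue 1 has multiplicity $k$. Since its powers are bounded, its fixed space has dimension $k$. By Lemma 1, each nonzero fixed matrix has rank $r$, and its polar isometry lies in

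$$\mathcal I_0=\{J:\ A_\alpha J=JW_\alpha\text{ for all }\alpha\}.$$

As in Lemma 2, this implies $\dim\mathcal I_0\ge k$. For $J_1,J_2\in\mathcal I_0$,

$$J_1^\dagger J_2=\sum_\alpha W_\alpha^\dagger J_1^\dagger J_2W_\alpha=\mathrm{Tr}(\sigma J_1^\dagger J_2)\,1 .$$

Orthonormalization thus yields $k$ isometries in $\mathcal I_0$ with orthogonal ranges. On each range, $A_\alpha$ acts as $W_\alpha$. Let $R_\alpha$ be the compression of $A_\alpha$ to the remaining $s$ dimensions. Then $\mathrm{Tr}A_\alpha=k\,\mathrm{Tr}W_\alpha+\mathrm{Tr}R_\alpha$ and $\sum_\alpha R_\alpha^\dagger R_\alpha\le1$. Consequently,

$$\lim\|\psi_n-k\tilde\phi_n\|^2=\sum_\alpha|\mathrm{Tr}R_\alpha|^2\le s\sum_\alpha\mathrm{Tr}(R_\alpha^\dagger R_\alpha)\le s^2 .$$

Since the overlap tends to $k$, we obtain $\limsup\|\psi_n\|^2\le k^2+s^2$. This proves (5). ∎

## III. Proof of Theorem 2

### A. The optimum

Write the family at site $t$ as $(A^{(t)}_{ab})$, and define on $\mathbb C^r\otimes\mathbb C^D$

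$$\hat A_t=r^{-1/2}\sum_{a,b}|a\rangle\langle b|\otimes A^{(t)}_{ab},\qquad C_t=\hat A_t^\dagger\hat A_t .$$

Then $\langle\phi|\psi\rangle=\mathrm{Tr}(\hat A_1\cdots\hat A_n)$. The isometry condition reads $\mathrm{Tr}_{\mathbb C^r}C_t=1/r$.

Let $\omega$ be a unit eigenvector of $C_t$ with eigenvalue $\lambda$, and let $\omega_D$ be its reduced state on $\mathbb C^D$. Then $\lambda\omega_D\le1/r$ and $\operatorname{rank}\omega_D\le r$. Hence $\lambda\le1$, and equality requires $r\omega_D$ to be a projection of rank $r$.

The eigenvalues of $C_t$ thus lie in $[0,1]$ and sum to $k+s/r$. Hölder's inequality and convexity give

$$|\langle\phi|\psi\rangle|\le\prod_t\big(\mathrm{Tr}\,C_t^{n/2}\big)^{1/n}\le k+x .$$

Since $n\ge3$, the convexity is strict. Equality therefore requires every $C_t$ to have spectrum $(1,\dots,1,s/r,0,\dots,0)$, with $k$ ones.

To attain the bound, split $\mathbb C^D$ orthogonally into $k$ spaces of dimension $r$ and one of dimension $s$. Choose maximally entangled vectors $\omega_1,\dots,\omega_k,\omega_*$ between $\mathbb C^r$ and these spaces, and set

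$$\hat A_t=\sum_{c=1}^k|\omega_c\rangle\langle\omega_c|+\sqrt{s/r}\,|\omega_*\rangle\langle\omega_*| .$$

Here and below, starred terms are absent when $s=0$.

### B. The minimizers

Take a minimizer with positive overlap. The product $\Pi_1=\hat A_1\cdots\hat A_n$ is a contraction of rank at most $k+1$. Let $y_1,\dots,y_{k+1}$ be the moduli of its leading eigenvalues. Taking the $(k+1)$-th exterior power gives $\prod_cy_c\le x$. Therefore

$$k+x=\mathrm{Tr}\,\Pi_1\le\sum_cy_c\le k+\prod_cy_c\le k+x .$$

The middle inequality is strict if two of the $y_c$ are below one. So these eigenvalues are $1$, repeated $k$ times, and $x$.

The same holds for each cyclic product $\Pi_t=\hat A_t\cdots\hat A_{t-1}$. The contraction $\hat A_t$ maps the fixed space of $\Pi_{t+1}$ isometrically onto that of $\Pi_t$. Transporting an orthonormal basis around the ring gives singular value decompositions

$$\hat A_t=\sum_{c=1}^k|\omega^t_c\rangle\langle\omega_c^{t+1}|+\sqrt{s/r}\,|\xi^t\rangle\langle\omega_*^{t+1}| .$$

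For $s>0$, the last eigenvalue is $x\prod_t\langle\omega^t_*|\xi^t\rangle=x$. Hence $\xi^t=\omega^t_*$, up to phases whose product is one.

The reduced states of the $\omega_c^t$ on $\mathbb C^D$ are $P_c/r$, with projections $P_c$. The isometry condition becomes $\sum_cP_c+s\,(\omega^t_*)_D=1$. Thus all these reduced states have orthogonal supports, and $\omega_*^t$ is maximally entangled of Schmidt rank $s$. Contracting the bonds block by block yields

$$\psi=k\phi+\chi ,$$

where $\chi=0$ if $s=0$, and otherwise $\chi$ is a normalized product of maximally entangled pairs of Schmidt rank $s$. As $\langle\phi|\chi\rangle=x$, the fidelity formulas follow.

### C. The cluster state

Group the $2n$ qubits into adjacent pairs and undo the controlled-$Z$ gate inside each pair. After single-qubit rotations, the cluster state becomes (6) with $r=2$. Grouping sites and rotating physical indices preserve isometric families, so $N_D\le k+x$.

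This value is attained on the qubit chain. The cluster state has the isometric tensors $W_j=|j\rangle\langle j|\mathsf H$, where $\mathsf H$ is the Hadamard matrix. Take $k$ copies and, if $s=1$, add the product state $(|0\rangle|+\rangle)^{\otimes n}$, whose overlap is $2^{-n/2}=x$. Every qubit minimizer therefore becomes a minimizer for (6) and has the stated fidelity. ∎

## IV. Proof of Theorem 3

Throughout this section, constants in $O(\cdot)$ are computable from $M$ and the number of variables. They are independent of the matrix size and of the small parameters $\rho,\gamma,\eta$. A *$\rho$-solution* of a system of equations satisfies each of them up to error $\rho\le1$ in $\|\cdot\|_\tau$.

### A. Reduction to two matrices

**Lemma 3.** *From $M$ one can compute a noncommutative polynomial $p(X_1,X_2)$ with integer coefficients such that the following holds. If $M$ halts, $p$ vanishes on some pair of Hermitian contractions. Otherwise, $\tau(p)\ge1$ on every such pair.*

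*Proof.* Choose distinct rationals $\lambda_{xa}\in[0,1]$. Let $E_{xa}$ be the corresponding Lagrange interpolation polynomials in $X_1$, and put $E_x=\sum_aE_{xa}$. Consider the equations

$$\prod_{x,a}(X_1-\lambda_{xa})=0,\qquad X_2^2=X_2,\qquad mX_2E_xX_2=X_2,$$

$$m\sum_xE_xX_2E_x=1,\qquad X_2E_{xa}X_2E_{yb}X_2=0\ \text{ on }\Lambda .$$

If $M$ halts, they are solved by the Naimark dilation

$$X_1=\sum_{x,a}\lambda_{xa}|x\rangle\langle x|\otimes P^x_a,\qquad X_2=\frac1m\sum_{x,y}|x\rangle\langle y|\otimes1 .$$

Suppose that $M$ does not halt, and take a $\rho$-solution in Hermitian contractions with $\rho$ small. Round the eigenvalues of $X_1$ to the nearest $\lambda_{xa}$, and those of $X_2$ to $\{0,1\}$. By the first two equations, this changes the matrices by $O(\rho)$. The $E_{xa}$ are now orthogonal projections summing to one, and the fourth equation gives $\tau(X_2)=1/m+O(\rho)$.

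On the range of $X_2$, the positive matrices $P^x_a=mX_2E_{xa}X_2$ satisfy $\sum_aP^x_a=1+O(\rho)$. Conjugate them by $\max(1,\sum_aP^x_a)^{-1/2}$ and add the remaining positive deficit to one outcome. This gives exact measurements at a further cost of $O(\rho)$. The last equation now gives $\sum_\Lambda\tau(P^x_aP^y_b)=O(\rho)$, with the trace normalized on this range. By the Fact, $\rho$ is bounded below by a computable positive number.

Write the equations as $g_i=0$. A suitable positive integer multiple of $\sum_ig_i^\dagger g_i$ is the required $p$. ∎

### B. Reduction to a fixed number of quadratic equations

We next evaluate $p$ with a clock [21], storing its description in the digits of rational coefficients. Such digit encodings are familiar from Refs. [22,23], and Ref. [18] also moves the instance into numerical data to keep its size fixed.

A *form* in matrices $V_0,V_1,\dots$ is an expression $c(V)=\sum_{a,b}c_{ab}V_aV_b^\dagger$ with rational coefficients.

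**Lemma 4.** *There is an absolute constant $q_0$ such that one can compute from $M$ finitely many equations $c(V)=0$ and one further form $f(V)$, in $q_0$ unitary variables, with these properties.*

1. *There is a scalar solution with $f=0$.*
2. *If $M$ halts, there is a matrix solution with $f=1$.*
3. *If $M$ does not halt, every $\rho$-solution has $|\tau(f)|=O(\rho)$.*

*Proof.* **The program.** Write $p$ as a sum of monomials with signs $\pm1$, allowing repetitions. Start two registers at $w_0=1$ and $z_0=0$, and use four instructions. Instructions $1$ and $2$ multiply $w$ on the left by $X_1$ and $X_2$. Instructions $\pm$ add $\pm w/L$ to $z$ and reset $w$ to $1$. Here $L$ is the length of the program. Building the monomials in turn gives polynomials $w_t(X),z_t(X)$ with $w_L=1$ and $z_L=p/L$.

Repeat the program periodically. For $\mu\in\{1,2,+,-\}$, let $\beta_{\mu,t}\in\{0,1\}$ indicate that instruction $\mu$ is used at time $t$. Let $\beta_{0,t}$ indicate that $L$ divides $t$. For each of these five values of $\mu$, define

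$$\theta_{\mu,t}=\tfrac12\sum_{j\ge0}4^{-j}\beta_{\mu,t+j}\in[0,\tfrac23]\cap\mathbb Q,\qquad\text{so that}\quad\theta_{\mu,t+1}=4\theta_{\mu,t}-2\beta_{\mu,t}.$$

**The equations.** We impose the following on eighteen contractions $X_1,X_2,S,e,f,g,w,z,h_\mu,b_\mu$:

$$\begin{gathered}
X_i=X_i^\dagger,\quad e=e^\dagger=e^2,\quad b_\mu^2=b_\mu,\quad S^\dagger S=1,\\
[X_i,S]=[X_i,e]=[h_\mu,b_\mu]=0,\\
h_\mu S=S(4h_\mu-2b_\mu),\quad h_\mu e=\theta_{\mu,0}\,e,\\
wS=S(b_++b_-+X_1wb_1+X_2wb_2),\quad wb_0=b_0,\\
zS=S\big(z+w(b_+-b_-)/L\big),\quad zb_0=0,\\
f/L-e=gS-Sg .
\end{gathered}\tag{S3}$$

**Exact solutions.** A scalar solution has $S=1$ and all other variables zero.

If $M$ halts, take a zero of $p$ from Lemma 3 and tensor it with $\mathbb C^L$. Let $S|t\rangle=|t+1\bmod L\rangle$, $e=|0\rangle\langle0|$ and $f=1$. Let $h_\mu,b_\mu,w,z$ be block diagonal with entries $\theta_{\mu,t},\beta_{\mu,t},w_t(X),z_t(X)$ for $0\le t<L$. Finally put $g=\mathrm{diag}(t/L)\,S^{-1}$. These are contractions. They satisfy (S3) because $w_L=w_0$ and $z_L=z_0$.

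**Approximate solutions.** Suppose that $M$ does not halt, and take a $\rho$-solution. Write $\approx$ for equality up to $O(\rho)$, and put $\xi_t=S^te$. We claim that

$$h_\mu\xi_t\approx\theta_{\mu,t}\xi_t,\qquad b_\mu\xi_t\approx\beta_{\mu,t}\xi_t\qquad(0\le t\le L). \tag{S4}$$

Drop the index $\mu$. The first relation holds at $t=0$. Assume it at time $t$, and let $\zeta=(b-\beta_t)\xi_t$. Then $h\zeta\approx\theta_t\zeta$ and $b\zeta\approx(1-\beta_t)\zeta$, so

$$hS\zeta\approx(\theta_{t+1}+4\beta_t-2)\,S\zeta .$$

The scalar has modulus at least $4/3$, while $h$ is a contraction. Hence $S\zeta\approx0$, and so $\zeta\approx0$. This is the second relation at time $t$. The equation for $hS$ then gives the first relation at time $t+1$, which proves (S4).

Since $\beta_{0,0}=1$, we have $w\xi_0\approx\xi_0$ and $z\xi_0\approx0$. Induction with (S3) and (S4) gives

$$w\xi_t\approx w_t(X)\xi_t,\qquad z\xi_t\approx z_t(X)\xi_t .$$

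Since $\beta_{0,L}=1$, we also have $z\xi_L\approx0$. Therefore $p(X)S^Le\approx0$, and hence $p(X)e\approx0$.

Round the Hermitian part of $e$ to a projection $\hat e\approx e$. Let $\hat X_i$ be the compression of the Hermitian part of $X_i$ to the range of $\hat e$. As $[X_i,e]\approx0$, we get $p(\hat X)\hat e\approx0$. Lemma 3, applied on that range, gives

$$\tau(\hat e)\le\tau\big(p(\hat X)\hat e\big)=O(\rho).$$

The trace of the last equation of (S3) now gives $|\tau(f)|=O(\rho)$.

**Conversion to forms.** The equations (S3) have degree at most four. Introduce a contraction $y_u$ for each word $u$ of length at most four in the eighteen variables and their adjoints, with $y_\emptyset=1$. Impose $y_{uv}y_\emptyset^\dagger=y_u(y_{v^\dagger})^\dagger$ whenever $uv$ has length at most four. These equations force $y_u$ to equal the word $u$, up to $O(\rho)$ in a $\rho$-solution. Replace each word $u$ in (S3), and also the variable $f$, by $y_uy_\emptyset^\dagger$.

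Every square contraction is the average of two unitaries. Substitute such an average for each $y_u$ with $u\ne\emptyset$, and substitute $V_0$ for $y_\emptyset$. All expressions are now forms, in a number of unitaries independent of $M$. Forms are invariant under $V_a\mapsto V_aV_0^\dagger$, so we may always assume $V_0=1$. The three properties carry over. ∎

### C. A target that enforces quadratic equations

Let $T$ be a real $q^2\times q^2$ matrix with $0\le T\le1$, let $0<\eta<1$, and take $d=q^2+1$. Define the unnormalized target

$$|\Phi\rangle=\Big(\sum_{i=0}^{q-1}|i,i,0\rangle+\eta\sum_{i,j=0}^{q-1}\sum_{\alpha=1}^{q^2}T_{\alpha,ij}\,|i,j,\alpha\rangle\Big)\otimes|0\rangle^{\otimes(n-3)} . \tag{S5}$$

Put $v(\psi)=|\langle\Phi|\psi\rangle|/D$. The matrix $T$ acts on families by $(TZ)_\alpha=\sum_{ij}T_{\alpha,ij}Z_{ij}$. For an isometric family $K=(K_i)_{i<q}$, define

$$\mathcal E(K)=1-\big\|T\,(K_iK_j^\dagger)_{ij}\big\|_\tau^2 .$$

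**Lemma 5.** *(a) If $K$ is isometric and $\sum_iK_iK_i^\dagger=1$, some MPS of the same bond dimension has*

$$v\ge1+\tfrac12\eta^2\big(1-\mathcal E(K)\big)-\tfrac18\eta^4 .$$

*(b) If $v(\psi)\ge1$, there is an isometric family $K$ such that*

$$v(\psi)\le1+\tfrac12\eta^2\big(1-\mathcal E(K)\big)+8\eta^3,$$

$$\Big\|\sum_iK_iK_i^\dagger-1\Big\|_\tau=O(\eta),\qquad\frac{\|\psi\|^2}{D^2}=\sum_{i,j}|\tau(K_iK_j^\dagger)|^2+O(\eta).$$

*Proof.* Let $A$ and $B$ be the families on the first two sites, restricted to indices below $q$. Merge the remaining sites into one isometric family $C$, and put $Z_{ij}=A_iB_j$. Then

$$\frac{\langle\Phi|\psi\rangle}{D}=\sum_i\tau(A_iB_iC_0)+\eta\sum_\alpha\tau\big((TZ)_\alpha C_\alpha\big). \tag{S6}$$

(a) Take $A_i=K_i$ and $B_i=K_i^\dagger$. The matrix $Q=\sum_\alpha(TZ)_\alpha(TZ)_\alpha^\dagger$ obeys $0\le Q\le\sum_{ij}Z_{ij}Z_{ij}^\dagger=1$. On the third site, use the isometric family

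$$C_0=(1+\eta^2Q)^{-1/2},\qquad C_\alpha=\eta\,(TZ)_\alpha^\dagger C_0 .$$

On any further sites, put the identity at index $0$. Then $v=\tau\big(\sqrt{1+\eta^2Q}\big)$. The claim follows from $\sqrt{1+y}\ge1+y/2-y^2/8$ and $\tau(Q)=1-\mathcal E(K)$.

(b) Absorb the phase of the overlap into $C$. Put $c=\|C_0\|_\tau$ and $c'=\sqrt{1-c^2}$. By (S1), (S6) and Cauchy–Schwarz,

$$1\le v\le c+\eta c'\|TZ\|_\tau\le1+\tfrac12\eta^2\|TZ\|_\tau^2 . \tag{S7}$$

Since $\|TZ\|_\tau\le1$ and $1-c\ge c'^2/2$, we get $c'\le2\eta$. The real part of the first sum in (S6) is therefore at least $1-2\eta^2$. It follows that

$$\|A^\dagger-BC_0\|_\tau\le2\eta,\qquad1-\|A\|_\tau^2\le4\eta^2,\qquad1-\|B\|_\tau^2\le4\eta^2, \tag{S8}$$

where $A^\dagger=(A_i^\dagger)_i$.

Let $K$ be an isometric polar factor of the column $(A_i)$, and let $\Omega$ be a unitary polar factor of $C_0$. The inequality $(1-y)^2\le1-y^2$ on $[0,1]$ gives $\|A-K\|_\tau\le2\eta$ and $\|C_0-\Omega\|_\tau\le2\eta$. Using (S1), we obtain

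$$\|B\Omega-K^\dagger\|_\tau\le6\eta,\qquad\big\|(Z_{ij}\Omega-K_iK_j^\dagger)_{ij}\big\|_\tau\le8\eta .$$

Hence $\|TZ\|_\tau^2\le1-\mathcal E(K)+16\eta$, and (S7) gives the first claim.

Next, $\sum_iK_iK_i^\dagger$ is within $O(\eta)$ of $\Omega^\dagger(\sum_iB_i^\dagger B_i)\Omega$. This is a positive contraction with normalized trace at least $1-4\eta^2$, so it is within $2\eta$ of the identity.

Finally, the entries of $\psi/D$ are normalized traces of products of three contractions. If one of the first two indices is at least $q$, or the third factor is not $C_0$, the entry is $O(\eta)$ by (S8) and $c'\le2\eta$. By Cauchy–Schwarz, the same bound holds for the total norm of these entries. The remaining entries are $\tau(A_iB_jC_0)=\tau(K_iK_j^\dagger)+O(\eta)$. ∎

### D. The fidelity gap

Choose an integer $q_1$, depending only on $\epsilon$, such that

$$\frac{q_1}{(\sqrt{q_1}+q_0)^2}\ge1-\frac\epsilon2,\qquad\frac{q_0+q_1}{q_1^2}\le\frac\epsilon2 . \tag{S9}$$

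Set $q=q_0+q_1$. The dimension $d=q^2+1$ is then independent of $M$.

Add $q_1$ unitary variables $G_a$ to the list $V$ of Lemma 4. With $\bar f=V_0V_0^\dagger-f$, add the equations

$$G_aV_0^\dagger=V_0G_a^\dagger,\qquad G_aG_b^\dagger+G_bG_a^\dagger=2\bar f\quad(a\ne b). \tag{S10}$$

Also add $V_iV_i^\dagger=V_0V_0^\dagger$ for all $q$ variables. These last equations are automatic for unitaries, but they constrain general families $K$. The scalar solution extends by $G_a=1$. The halting solution extends by anticommuting Hermitian unitaries on an extra tensor factor.

Identify each form with its coefficient vector in $\mathbb Q^{q^2}$. For a small rational $\gamma>0$, define

$$H=\frac1{\mathcal N}\Big(\sum_c|c\rangle\langle c|+\gamma^2|\bar f\rangle\langle\bar f|\Big),\qquad T=1-H,\qquad\eta=\gamma^4,\qquad\delta=\eta^3/2 .$$

The sum runs over all the equations, and $\mathcal N=\sum_c\langle c|c\rangle+\langle\bar f|\bar f\rangle$. Let $\phi_M$ be the normalization of (S5). Since $H\le1-T^2\le2H$, the quantity $\mathcal N\mathcal E(K)$ lies between one and two times

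$$\sum_c\|c(K)\|_\tau^2+\gamma^2\|\bar f(K)\|_\tau^2 . \tag{S11}$$

Let $\psi$ satisfy the hypothesis of Theorem 3. The optimal value of $v$ is at most $2$, so $v(\psi)$ is within $\eta^3$ of it. The scalar solution, multiplied by $1_D/\sqrt q$, has $\mathcal E=O(\gamma^2)$. For small $\gamma$, Lemma 5(a) therefore gives $v(\psi)\ge1$.

Take $K$ from Lemma 5(b). Comparing the two parts of that lemma shows that

$$\mathcal E(K)\le\mathcal E(V'/\sqrt q)+O(\gamma^4) \tag{S12}$$

for every tuple $V'$ of $D\times D$ unitaries. In particular $\mathcal E(K)=O(\gamma^2)$, so $\|c(K)\|_\tau=O(\gamma)$ for every equation.

The matrices $K_iK_i^\dagger$ thus agree up to $O(\gamma)$, and their sum is within $O(\eta)$ of the identity. Their unitary polar factors $V_i$ satisfy $\|\sqrt q\,K_i-V_i\|_\tau=O(\gamma)$ and form an $O(\gamma)$-solution. Let $\Gamma_{ij}=\tau(V_iV_j^\dagger)$. Using $\|\Phi\|^2=q+O(\eta^2)$, $v=1+O(\eta^2)$ and Lemma 5(b), we find

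$$F=\frac{q}{\|\Gamma\|_{\mathrm F}^2}+O(\gamma), \tag{S13}$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. By (S10), the $q_1\times q_1$ block of $\Gamma$ belonging to the $G_a$ has diagonal entries $1$ and off-diagonal entries $1-\tau(f)+O(\gamma)$.

**If $M$ does not halt,** Lemma 4 gives $\tau(f)=O(\gamma)$. Then $\|\Gamma\|_{\mathrm F}\ge q_1-O(\gamma)$. By (S9) and (S13), $F\le\epsilon/2+O(\gamma)$ for every $D$.

**If $M$ halts,** let $D_*$ be the dimension of a solution with $f=1$, and let $D\ge D_*/\gamma^2$. Form $V'$ from $\lfloor D/D_*\rfloor$ copies of this solution, with the scalar solution on the remaining dimensions. It solves all the equations and has $\|\bar f(V')\|_\tau^2\le\gamma^2$. By (S11) and (S12), $\mathcal E(K)=O(\gamma^4)$, and so $\|\bar f(V)\|_\tau=O(\gamma)$.

The block of the $G_a$ is now within $O(\gamma)$ of the identity. The Frobenius norm of a positive matrix is at most the sum of the Frobenius norms of its two diagonal blocks. To see this, write $\Gamma=R^\dagger R$ with $R=(R_0\ R_1)$ and use $RR^\dagger=R_0R_0^\dagger+R_1R_1^\dagger$. Hence $\|\Gamma\|_{\mathrm F}\le\sqrt{q_1}+q_0+O(\gamma)$, and $F\ge1-\epsilon/2-O(\gamma)$.

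All constants can be computed without knowing whether $M$ halts. We can therefore compute a $\gamma$ for which both error terms are below $\epsilon/2$. This proves the two fidelity statements.

### E. The depth of the landscape

If $M$ halts, the solution with $f=1$ has $\mathcal E=0$. Lemma 5(a) gives

$$\|\Phi\|\,\nu(\phi_M)\ge1+\tfrac12\eta^2-\tfrac18\eta^4 .$$

If $M$ does not halt, apply the preceding analysis to a minimizer at any $D$. There $\|\bar f(K)\|_\tau\ge1/q-O(\gamma)$, so $\mathcal E(K)\ge\gamma^2/(2\mathcal Nq^2)$ for small $\gamma$. Since $\eta=\gamma^4$, we may choose $\gamma$ so that this is at least $18\eta$. Lemma 5(b) then gives

$$\|\Phi\|\,\nu(\phi_M)\le1+\tfrac12\eta^2-\eta^3 .$$

The two cases are separated by a computable positive gap. An algorithm for $\nu$ would thus decide the halting problem. This completes the proof of Theorem 3. ∎
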